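# Quota Rules Without Priors or Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

A receiver takes $T$ decisions on the advice of a sender whose payoff is his own plus an unknown, constant, state-independent bias. He does not know how states are generated or what she observes, and he cannot verify her reports. After each decision he sees some feedback, such as his realized payoff. We assume finitely many actions and states, no discounting, states that do not react to actions, and a sender who knows the process and observes past states.

For every feedback structure, we determine the limit of the minimax regret as $T$ grows. It is attained by an *account rule*, under which the sender takes actions on credit and her quota is paid in arrears. When states are revealed ex post, one such rule asymptotically matches, for every i.i.d. state process, the minimax regret of a receiver who knows the prior and can verify experiments. Its guarantee under arbitrary processes is that of the least favorable prior.

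We also determine how much can be guaranteed when payoffs are nonnegative and observed. With $n$ actions, an explicit rule asymptotically secures the fraction $1/(1+\sqrt n/2)$ of the payoff attainable with the sender's information. With a payoff matrix of rank $d$, the fraction $1/\sqrt{2d}$ can be secured. In the worst case over problems, the first bound is sharp to leading order and the second up to a constant factor.

**JEL:** C73, D82, D83

## 1 Introduction

### 1.1 Motivation

Consider a firm that awards a stream of contracts on the advice of a purchasing manager. The manager wants each job done well, but she also favors some suppliers, to an extent the firm does not know. Nor does the firm know how well informed she is.

Bergemann, Gan and Li (2023) solve the one-shot version of this problem. The receiver should commit to a quota: he fixes the marginal distribution of his action and uses the sender's evidence only to decide which action follows which signal. Her bias then has nothing to act on.

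That solution asks a good deal of the receiver. He needs the prior to compute the quota. To assign actions to signals, he needs to verify the sender's experiment, and she must be committed to it. Our firm has none of this. It sees a long sequence of recommendations, and afterwards it sees how the chosen suppliers performed. We ask what can be guaranteed with that alone.

If states were i.i.d. with a known prior, the firm could give the manager a budget of contracts for each supplier, as in the literature on linked decisions. Without that knowledge there are three obstacles.

1. The budget must be learned from data. If the sender can influence the data even slightly, a large enough bias makes that influence her main concern.
2. The environment may change at any time, so a budget estimated from the past may be wrong for the future.
3. The sender must spend before she knows which opportunities will come later.

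An *account rule* overcomes all three. The sender has an account for each action and chooses actions freely up to a credit limit. With small probability the receiver overrides her and takes a random action, which we call an audit. At the end of each window of time, he uses the audits to compute the quota that would have suited the window just ended, and he deposits that quota in her accounts. All debts are settled at the end.

Total spending equals total deposits, which the sender cannot influence, so her bias drops out exactly. Deposits are made in arrears, so the receiver never has to forecast. And the sender can use her debts as prices, which lets her spend well before she learns her quota.

Theorem 1 shows that account rules are asymptotically optimal among all mechanisms. This holds for every feedback structure, and for a class of criteria that includes regret, max-min payoff and the competitive ratio. For regret, the limit value is

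$$
\max_{\text{observable features of a prior}}\ \ \min_{\text{quota}}\ \ \sup_{\text{consistent experiments}}\ \ \text{one-shot regret of the quota}.
$$

The lower bound holds for i.i.d. states and allows hard evidence. The upper bound holds for every exogenous process and uses no evidence. So in a long relationship, verification does not improve the worst case, and nonstationarity does not worsen it.

Theorem 2 addresses which quota to use with many actions, and what it costs. Suppose payoffs are nonnegative. Giving each of the $n$ actions a share proportional to its expected payoff loses at most a factor $\sqrt n/2+1$, and there are problems in which every mechanism loses at least $\sqrt n/2$. If the payoff matrix has rank $d$, a quota built from an optimal experimental design loses at most $\sqrt{2d}$, however many actions there are. These bounds also apply to the one-shot model. Both quotas depend on the prior only through expected payoffs, so a receiver who sees only his own payoffs can run them.

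### 1.2 Related Work

The closest paper is Bergemann, Gan and Li (2023). We take from it the preferences, the robust criteria, and the insight that fixing the marginal distribution of actions aligns the sender. They prove that some quota is optimal under a common prior and verifiable experiments, and they describe it for two actions. We replace those two assumptions by repetition and feedback, and we give explicit quotas for any number of actions. Bergemann, Koh and Morris (2026) develop a general framework for agents with unknown preferences and concealable capabilities. McGovern, Napp and Zheng (2026) and He et al. (2026) study one-shot delegation without a prior.

Budgets across many decisions appear in Jackson and Sonnenschein (2007), Renault, Solan and Vieille (2013), and Frankel (2014, 2016). In those papers the budget does not respond to observed outcomes.

Chassang (2013) and Chassang and Kapon (2022) design prior-free dynamic mechanisms that use transfers. Camara, Hartline and Johnsen (2020) and Collina, Roth and Shao (2023) consider adversarial states and a learning agent with known preferences. Their policies depend only on the history of states, much as our deposits depend only on exogenous data. Our sender is Bayesian, her bias is unknown and unbounded, and the states need not be revealed to the receiver.

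Several of our tools are borrowed. Using debts as prices, with a quadratic potential and a windowed benchmark, is the method of Neely (2010), related to Blackwell (1956). Grouping priors by their observable features is due to Rustichini (1999). Lugosi, Mannor and Stoltz (2008) estimate those features in blocks, and our exponents are the same as theirs. Separating exploration from incentives is familiar from Babaioff, Sharma and Slivkins (2014). The experimental design is that of Kiefer and Wolfowitz (1960).

## 2 Model

### 2.1 Payoff Environment

A receiver (he) and a sender (she) interact for $T$ periods. There is a finite set $A$ of $n\ge2$ actions and a finite set $\Omega$ of states. The receiver's utility is $u:A\times\Omega\to[0,1]$. The sender's utility is

$$u(a,\omega)+b_a ,$$

where the bias $b\in\mathbb R^A$ is arbitrary. Both maximize expected average utility. We extend $u$ bilinearly to lotteries and beliefs, and we write $\|\cdot\|$ for the Euclidean norm.

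An *environment* is any joint law of signals and states $(s_1,\omega_1,\dots,s_T,\omega_T)$ with finite signal sets. It does not depend on the actions taken. It need not be stationary, and signals may be informative about future states. The sender knows the environment and her bias. The receiver knows neither.

*Feedback* is a known function $h:A\times\Omega\to\mathcal Y$, with $\mathcal Y$ finite. Examples are full feedback ($h(a,\omega)=\omega$), payoff feedback ($h=u$), and no feedback ($h$ constant).

The receiver first commits to a *mechanism*. Then, in each period $t$:

1. The sender observes $s_t$ and sends a message.
2. The mechanism chooses $a_t$, using the messages so far, past actions and feedback, and its own independent random draws.
3. The receiver observes $h(a_t,\omega_t)$, and the sender observes $\omega_t$.

Mechanisms may use hard evidence: the available messages may depend on the environment and on what the sender has seen. We require only that one message, *silence*, is always available. We consider mechanisms in which the sender has a best response, and our results hold however she breaks ties.

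The receiver's payoff is

$$W=\mathbb E\Big[\frac1T\sum_{t=1}^T u(a_t,\omega_t)\Big].$$

### 2.2 Robustness and Shortfall

An *experiment* $\pi$ is a finitely supported distribution over beliefs $\mu\in\Delta\Omega$. Its mean $\rho(\pi)$ is its prior. The payoff from acting optimally on $\pi$ is

$$u^*(\pi)=\int\max_a u(a,\mu)\,d\pi(\mu).$$

The payoff from acting optimally subject to a quota $q\in\Delta A$ is

$$
U(q,\pi)=\max\Big\{\int u(\alpha(\mu),\mu)\,d\pi\ :\ \alpha:\Delta\Omega\to\Delta A,\ \int\alpha\,d\pi=q\Big\}.
$$

Let $\mu_t$ be the law of $\omega_t$ given $s_1,\dots,s_t$ and $\omega_1,\dots,\omega_{t-1}$. Let $\hat\pi=\frac1T\sum_t\delta_{\mu_t}$ be the empirical distribution of these beliefs. A receiver who shared the sender's information would earn $W^*=\mathbb E\,u^*(\hat\pi)$.

Write $\operatorname{dist}(\pi,\pi')$ for the Wasserstein distance between experiments, with the $\ell_1$ metric on beliefs. A *target* is a convex function $f$ of experiments that is Lipschitz for this distance, with constant $L_f$. The receiver's *shortfall* is

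$$\mathbb E f(\hat\pi)-W .$$

He wants to minimize its worst case over environments and biases.

The target $f=u^*$ gives regret, and $f=0$ gives the max-min criterion. The target $f=\frac{\gamma}{1-\gamma}u^*$ gives, up to scale, the $\gamma$-generalized regret used by Bergemann, Gan and Li. A nonpositive shortfall for $f=c\,u^*$ means a competitive ratio of at least $c$.

The *profile* of a prior $\rho$ lists the distribution of feedback after each action. It is the vector $H\rho\in\mathbb R^{A\times\mathcal Y}$ with

$$(H\rho)(a,y)=\rho\{\omega:h(a,\omega)=y\}.$$

The set $\mathcal S=H(\Delta\Omega)$ of profiles is a polytope. The profile of an experiment is that of its prior. For $\sigma\in\mathcal S$, define

$$
g(\sigma)=\min_{q\in\Delta A}\ \sup_{\pi:\,H\rho(\pi)=\sigma}\ \big[f(\pi)-U(q,\pi)\big].\tag{1}
$$

The supremum is lower semicontinuous in $q$, so the minimum is attained. Let $Q(\sigma)$ be a minimizer.

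With full feedback a profile is a prior. If also $f=u^*$, then $g$ is the minimax regret of Bergemann, Gan and Li in the case where the sender may be uninformed.

## 3 Managing Persuasion in a Stationary Environment

We begin with a limit on what any mechanism can do. It rests on the dual description of a quota.

It is convenient to state this for payoff vectors. For a random vector $X\in\mathbb R^A$ on a finite probability space, let $U(q,X)$ be the maximum of $\mathbb E[\alpha\cdot X]$ over random lotteries $\alpha$ with $\mathbb E\alpha=q$. Taking $X_a=u(a,\mu)$ with $\mu\sim\pi$ gives $U(q,\pi)$.

**Lemma 1 (Shadow Prices).** *We have*

$$
U(q,X)=\min_{\phi\in\mathbb R^A}\Big\{\mathbb E\max_a(X_a-\phi_a)+\phi\cdot q\Big\},\tag{2}
$$

*and some minimizer satisfies $\min_a\phi_a=0$. Consequently $|U(q,X)-U(q,X')|\le\mathbb E\max_a|X_a-X'_a|$ and $|U(q,\pi)-U(q,\pi')|\le\operatorname{dist}(\pi,\pi')$.*

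The proof is in the Appendix.

In the *i.i.d. environment of $\pi$*, the pairs $(s_t,\omega_t)$ are independent over time. The signal $s_t$ is a belief drawn from $\pi$, and $\omega_t$ is drawn from that belief.

**Proposition 1 (Silence Bound).** *Fix $T$ and a mechanism. For every profile $\sigma$ there is a quota $q^0$ with the following property. For every experiment $\pi$ with profile $\sigma$ and every $\delta>0$, there is a bias such that, in the i.i.d. environment of $\pi$, every strategy that the sender weakly prefers to permanent silence gives*

$$W\le U(q^0,\pi)+\delta .$$

*Proof.* Suppose states are i.i.d. with profile $\sigma$ and the sender is always silent. Given the receiver's history and $a_t$, his feedback has law $\sigma(a_t,\cdot)$. By induction on $t$, the law of the actions depends on the environment only through $\sigma$. Let $q^0$ be the vector of expected action frequencies.

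Given $\pi$, let $\phi$ attain (2) at $(q^0,\pi)$, and set $b=-\phi/\delta$. Consider a strategy with receiver payoff $W$ and expected action frequencies $q$. Conditional on $\mu_t$ and $a_t$, the state $\omega_t$ has law $\mu_t$. Hence

$$
W-\phi\cdot q\le\int\max_a\big(u(a,\mu)-\phi_a\big)\,d\pi=U(q^0,\pi)-\phi\cdot q^0 .
$$

Silence gives the sender at least $b\cdot q^0$, and this strategy gives her at most $1+b\cdot q$. If she weakly prefers it to silence, then $\phi\cdot(q-q^0)\le\delta$. The two inequalities give the claim. ∎

Against the worst bias, then, no mechanism improves on the quota that it uses when the sender says nothing. We next show that the receiver can reach this bound in the limit, without stationarity and without evidence.

## 4 Shortfall Minimizing Mechanisms

### 4.1 Account Rules

Given an integer window length $\ell\le T$, put

$$
B=\ell+\sqrt{\ell T},\qquad K=\Big\lfloor\frac{T-nB}{\ell}\Big\rfloor,\qquad N=T-K\ell .
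$$

We take $T/\ell$ large enough that $K\ge1$. Since $\ell\le\sqrt{\ell T}$,

$$nB\le N\le nB+\ell\le(2n+1)\sqrt{\ell T}.\tag{3}$$

The first $K\ell$ periods are divided into consecutive windows $I_1,\dots,I_K$ of length $\ell$. The last $N$ periods are used for settlement.

**Definition 1 (Account Rule).** An account rule consists of a window length $\ell$, an audit probability $\varepsilon\in[0,1)$, and a deposit function. It operates as follows.

- *Proposals.* In each period the sender proposes a lottery $x_t\in\Delta A$. The vector $x_t$ is added to her debt, which starts at $0\in\mathbb R^A$.
- *Audits.* After the proposal, the period becomes an audit with probability $\varepsilon$. In an audit, $a_t$ is drawn uniformly. Otherwise it is drawn from $x_t$. Audit draws are independent of everything else and are public once made.
- *Deposits.* At the end of window $k$, the vector $\ell q_k$ is subtracted from her debt. The quota $q_k\in\Delta A$ is a function of the actions and feedback in that window's audits. If $h$ does not depend on the action, it may use all of the window's feedback. We write $D_k$ for the debt after this deposit, with $D_0=0$.
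- *Credit limit.* During the windows, no proposal may raise any coordinate of the debt above $B$.
- *Settlement.* In each of the last $N$ periods, the proposal must be $\frac1n\mathbf 1-D_K/N$.

Silence or an inadmissible proposal is replaced by some admissible proposal.

The rule is well defined. Before any proposal in a window, the coordinates of the debt are at most $B$ and sum to at most $\ell-1$. The unused credit is therefore at least $nB-\ell+1\ge1$, so an admissible proposal exists. The coordinates of $D_K$ sum to zero and are at most $B\le N/n$, so the settlement proposal is a lottery.

**Lemma 2 (Neutrality).** *Under an account rule, the sender's payoff equals $W$ plus a term that does not depend on her strategy. Best responses exist, and they are exactly the strategies that maximize $W$.*

*Proof.* On every path,

$$\sum_{t=1}^Tx_t=\ell\sum_{k=1}^Kq_k+\frac Nn\mathbf 1 .$$

The right side is a function of the states and the audit draws, which she cannot affect. Her expected bias term is

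$$\frac{1-\varepsilon}{T}\,\mathbb E\Big[b\cdot\sum_tx_t\Big]+\frac\varepsilon n\sum_ab_a ,$$

so it does not depend on her strategy.

For existence, replace each proposal by its conditional expectation given the signals, states and audit draws observed so far. This preserves the constraints and the payoffs, which are linear in the proposals. Her problem is then a feasible and bounded finite linear program. ∎

### 4.2 Spending on Credit

Let $\pi_k=\frac1\ell\sum_{t\in I_k}\delta_{\mu_t}$ be the empirical distribution of beliefs in window $k$. While the window lasts, the sender need not know either $\pi_k$ or $q_k$. Even so, she does almost as well as if she knew both and met each quota exactly.

**Proposition 2 (Payment in Arrears).** *Under any account rule, for every environment, bias and best response,*

$$
W\ \ge\ \mathbb E\Big[\frac1K\sum_{k=1}^KU(q_k,\pi_k)\Big]-\varepsilon-(2n+2)\sqrt{\ell/T}.
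$$

*Proof.* By Lemma 2, it suffices to find one admissible strategy with this payoff. Let $\eta=(\ell T)^{-1/2}$. In period $t\in I_k$, let the sender propose a pure action that maximizes the score

$$u(a,\mu_t)-\eta D_{k-1}(a).$$

We first check the credit limit. The coordinates of $D_{k-1}$ sum to zero, so some action has a nonnegative score. Any action proposed in window $k$ therefore has $D_{k-1}(a)\le1/\eta$, and its debt during the window is at most $1/\eta+\ell=B$. The debts of the other actions do not rise.

Now apply (2) with the prices $\phi=\eta D_{k-1}$. The resulting inequality holds for all quotas at once, so it holds for whichever $q_k$ is later deposited:

$$
\sum_{t\in I_k}\big[u(x_t,\mu_t)-\eta D_{k-1}\cdot x_t\big]\ \ge\ \ell\,U(q_k,\pi_k)-\ell\eta\,D_{k-1}\cdot q_k .
$$

Let $\Delta_k=D_k-D_{k-1}=\sum_{t\in I_k}x_t-\ell q_k$. The inequality becomes

$$\sum_{t\in I_k}u(x_t,\mu_t)\ \ge\ \ell\,U(q_k,\pi_k)+\eta\,D_{k-1}\cdot\Delta_k .$$

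The vector $\Delta_k/\ell$ is a difference of two lotteries, so $\|\Delta_k\|^2\le2\ell^2$. Thus

$$
\sum_kD_{k-1}\cdot\Delta_k=\frac12\Big(\|D_K\|^2-\sum_k\|\Delta_k\|^2\Big)\ge-K\ell^2 .
$$

On every path, it follows that

$$
\frac1{K\ell}\sum_{t\le K\ell}u(x_t,\mu_t)\ \ge\ \frac1K\sum_kU(q_k,\pi_k)-\sqrt{\ell/T}.
$$

Since $u\in[0,1]$, audits lower the expected average payoff by at most $\varepsilon$, and settlement lowers it by at most $N/T$. The result follows from (3). ∎

### 4.3 The Optimality of Account Rules

The receiver will deposit $Q(\hat\sigma_k)$, where $\hat\sigma_k$ is an estimate of the window's profile. The selection $Q$ need not be continuous, but its guarantee is stable.

**Lemma 3 (Stability).** *There is a constant $L$ such that, for every experiment $\pi$ and every $\sigma\in\mathcal S$,*

$$f(\pi)-U(Q(\sigma),\pi)\le g(\sigma)+L\,\|H\rho(\pi)-\sigma\| .$$

*In particular, $g$ is $L$-Lipschitz.*

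The proof is in the Appendix. Let $\sigma_k=\frac1\ell\sum_{t\in I_k}H\delta_{\omega_t}$ be the profile of the realized state frequencies in window $k$.

**Theorem 1 (Optimality of Account Rules).** *Fix $A,\Omega,u,h$ and a target $f$.*

*(a) For every $T$, every mechanism, every $\sigma\in\mathcal S$ and every $\delta>0$, there are an i.i.d. environment with profile $\sigma$ and a bias for which every best response gives shortfall at least $g(\sigma)-\delta$.*

*(b) There is a constant $C$ such that, for every large $T$, one account rule satisfies*

$$
\mathbb Ef(\hat\pi)-W\ \le\ \mathbb E\Big[\frac1K\sum_{k=1}^Kg(\sigma_k)\Big]+C\,T^{-1/5}\tag{4}
$$

*for every environment, bias and best response. If the states are i.i.d. with any prior $\rho$, the same rule has shortfall at most $g(H\rho)+CT^{-1/5}$. When $h$ does not depend on the action, $T^{-1/5}$ can be replaced by $T^{-1/4}$.*

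*Hence the minimax shortfall over all environments and biases converges to*

$$
\max_{\sigma\in\mathcal S}\ \min_{q\in\Delta A}\ \sup_{\pi:\,H\rho(\pi)=\sigma}\big[f(\pi)-U(q,\pi)\big].
$$

In part (a) the mechanism may be tailored to $\sigma$ and may use hard evidence. The rule in part (b) has neither advantage.

*Proof of Theorem 1.* (a) Take $q^0$ from Proposition 1. By (1), some $\pi$ with profile $\sigma$ satisfies

$$f(\pi)-U(q^0,\pi)\ge g(\sigma)-\delta/2 .$$

In its i.i.d. environment $\mathbb E\hat\pi=\pi$, so $\mathbb Ef(\hat\pi)\ge f(\pi)$ by convexity. Apply Proposition 1 with $\delta/2$.

(b) Let $\ell=\lceil T^{3/5}\rceil$ and $\varepsilon=T^{-1/5}$. Define $\zeta_t\in\mathbb R^{A\times\mathcal Y}$ by

$$
\zeta_t(a,y)=\frac n\varepsilon\,\mathbf 1\{t\text{ is an audit},\ a_t=a,\ h(a_t,\omega_t)=y\}.
$$

Let $\hat\sigma_k$ be the Euclidean projection of $\frac1\ell\sum_{t\in I_k}\zeta_t$ onto $\mathcal S$. The deposit is $q_k=Q(\hat\sigma_k)$.

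Conditional on all states, the $\zeta_t$ are independent, with mean $H\delta_{\omega_t}$ and $\mathbb E\|\zeta_t\|^2=n^2/\varepsilon$. Projection onto the convex set $\mathcal S$ does not increase the distance to $\sigma_k\in\mathcal S$. Hence

$$\mathbb E\|\hat\sigma_k-\sigma_k\|\le n/\sqrt{\varepsilon\ell}.\tag{5}$$

The vectors $H\delta_{\omega_t}-H\mu_t$ are martingale differences with second moment at most $\|H\delta_{\omega_t}\|^2=n$. Hence

$$\mathbb E\|H\rho(\pi_k)-\sigma_k\|\le\sqrt{n/\ell}.\tag{6}$$

Both statements of Lemma 3 together give, on every path,

$$
f(\pi_k)-U(q_k,\pi_k)\le g(\sigma_k)+2L\|\hat\sigma_k-\sigma_k\|+L\|H\rho(\pi_k)-\sigma_k\| .\tag{7}
$$

Finally, $\hat\pi$ is within distance $2N/T$ of $\frac1K\sum_k\pi_k$. Since $f$ is convex and Lipschitz,

$$f(\hat\pi)\le\frac1K\sum_kf(\pi_k)+2L_f\,N/T.\tag{8}$$

Combine (3), (5)–(8) and Proposition 2. The shortfall exceeds $\mathbb E\frac1K\sum_kg(\sigma_k)$ by at most a constant times

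$$\varepsilon+\sqrt{\ell/T}+1/\sqrt{\varepsilon\ell}=O(T^{-1/5}).$$

This proves (4). If the states are i.i.d. with prior $\rho$, then $\mathbb E\|\sigma_k-H\rho\|\le\sqrt{n/\ell}$. The second claim follows because $g$ is Lipschitz.

If $h$ does not depend on the action, the receiver observes $\sigma_k$. Take $\varepsilon=0$, $\hat\sigma_k=\sigma_k$ and $\ell=\lceil\sqrt T\rceil$. The error is then of order $\sqrt{\ell/T}+1/\sqrt\ell=O(T^{-1/4})$.

The limit follows from (4) and from part (a) applied at a maximizer of $g$. ∎

**Remark 1.** Neutrality has two further consequences. If the sender falls short of her optimum by some amount, the receiver loses exactly that amount, however large the bias. Also, suppose she first chooses her signal process from a privately known set, with the law of the states held fixed. Her bias term is the same for every choice, so at her optimal choice $W$ meets the guarantee for every process in the set.

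## 5 Many Actions

Theorem 1 reduces the design problem to the one-shot program (1). We now use it to find how large a fraction of $W^*$ can be guaranteed.

### 5.1 Explicit Quotas

Let $d\ge1$ be the rank of the matrix $(u(a,\omega))$, so that $d\le\min\{n,|\Omega|\}$. We use the following form of the theorem of Kiefer and Wolfowitz (1960). A proof is included in the Appendix.

**Lemma 4 (Optimal Design).** *There is $\lambda\in\Delta A$, depending only on $u$, such that for every belief $\mu$,*

$$\max_au(a,\mu)^2\le d\sum_a\lambda_a\,u(a,\mu)^2 .$$

For a prior $\rho$, write $m_a=u(a,\rho)$. The *proportional quota* is $q_a\propto m_a$. The *design quota* is $q_a\propto\lambda_am_a$. If all weights vanish, we take the uniform quota.

**Theorem 2 (Square-Root Law).** *For every prior $\rho$ and every experiment $\pi$ with that prior:*

*(a) the proportional quota satisfies $U(q,\pi)\ge u^*(\pi)/(1+\sqrt n/2)$;*

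*(b) the design quota satisfies $U(q,\pi)\ge u^*(\pi)/\sqrt{2d}$.*

*Conversely:*

*(c) for every $n\ge2$ there are a problem with $n$ actions, $n+1$ states and rank $n$, a prior $\rho$, and $\delta>0$ such that every quota $q$ has $U(q,\pi)\le\frac2{\sqrt n}u^*(\pi)-\delta$ for some experiment $\pi$ with prior $\rho$.*

The loss arises because the receiver does not know which actions the sender is informed about. If she knows about only a few, the quota gives those few little weight, but her information is also worth little. If she knows about most of them, the quota uses her information well. The worst case is in between, at about $\sqrt n$ actions.

*Proof of Theorem 2.* For (a) and (b), let $X_a=u(a,\mu)$ with $\mu\sim\pi$, so that $X\ge0$ and $\mathbb EX=m$. Write $u^*=\mathbb E\max_aX_a$ and $U=U(q,X)$. We may assume $u^*>0$.

Let $\phi$ attain (2) with $\min_a\phi_a=0$. Put $Y=\max_a(X_a-\phi_a)$ and $w=\mathbb EY$. Then

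$$
0\le Y\le\max_aX_a,\qquad X_a\le Y+\phi_a,\qquad U=w+\phi\cdot q .\tag{9}
$$

(a) Partition the probability space into events $F_a$ such that $X_a$ is a largest coordinate of $X$ on $F_a$. Let $p_a=\Pr(F_a)$, and define

$$
z_a=\mathbb E[(X_a-Y)\mathbf 1_{F_a}],\quad r_a=m_a-z_a,\quad Z=\sum_az_a,\quad R=\sum_ar_a .
$$

Then $u^*=w+Z$. By (9), $0\le z_a\le p_a\phi_a$ and $r_a\ge0$. The Cauchy–Schwarz inequality gives

$$\sum_az_a\phi_a\ge\sum_{a:\,p_a>0}z_a^2/p_a\ge Z^2 .$$

Taking expectations in (9) gives $\phi_a\ge m_a-w\ge r_a-w$. Since also $\phi\ge0$ and $\sum_ar_a^2\ge R^2/n$,

$$\sum_ar_a\phi_a\ge R\,(R/n-w)^+ .$$

The proportional quota is $q_a=(z_a+r_a)/(Z+R)$. Therefore

$$
\frac U{u^*}\ \ge\ \psi(w):=\frac1{w+Z}\Big(w+\frac{Z^2+R\,(R/n-w)^+}{Z+R}\Big).
$$

For $w\le R/n$,

$$\psi(w)=\frac Z{Z+R}+\frac{R^2}{n(Z+R)(w+Z)},$$

which is nonincreasing in $w$. So $\psi(w)\ge\psi(v)$ for $v=\max\{w,R/n\}$. Using $R\le nv$, and then $Z^2+nv^2\ge2\sqrt n\,vZ$,

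$$
\psi(v)\ \ge\ 1-\frac{nvZ}{(Z+nv)(Z+v)}\ \ge\ 1-\frac n{(1+\sqrt n)^2}\ =\ \frac{1+2\sqrt n}{(1+\sqrt n)^2}\ \ge\ \frac1{1+\sqrt n/2}.
$$

This argument applies to any nonnegative random vector $X$ with mean $m$.

(b) Let $S=\sum_a\lambda_am_a$. Lemma 4 and $u^*>0$ imply $S>0$, so $q_a=\lambda_am_a/S$. By (9), $X_a^2\le X_a(Y+\phi_a)$. Lemma 4 then gives

$$
\max_aX_a\le\sqrt d\,\Bigg(\sqrt{Y\sum_a\lambda_aX_a}+\sqrt{\sum_a\lambda_a\phi_aX_a}\Bigg).
$$

Take expectations and apply the Cauchy–Schwarz inequality to each term:

$$u^*\le\sqrt{dS}\,\big(\sqrt w+\sqrt{\phi\cdot q}\big)\le\sqrt{2dS\,U}.$$

Drawing the action from $q$ regardless of the signal meets the quota. Hence $U\ge\sum_a\lambda_am_a^2/S\ge S$, and so $u^*\le\sqrt{2d}\,U$.

(c) Let $A=\{1,\dots,n\}$, $\Omega=\{0,1,\dots,n\}$ and $u(a,\omega)=\mathbf 1\{a=\omega\}$. The prior gives probability $\theta$ to each nonzero state and $1-n\theta$ to state $0$. Let $j=\lfloor\sqrt n\rfloor$, so that $j<n$.

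Given $q$, let $J$ consist of $j$ actions with the smallest weights, so that $q(J)\le j/n$. Consider the following experiment $\pi$:

- a state $a\in J$ produces signal $a$;
- state $0$ produces a uniformly random signal in $J$;
- every other state produces a signal $\ast$.

Each signal in $J$ has probability $p=\theta+(1-n\theta)/j$. Each of the $j+1$ signals contributes $\theta$ to the unconstrained payoff, so $u^*(\pi)=(j+1)\theta$.

Under the quota, signal $\ast$ contributes at most $\theta$. After a signal $a\in J$, only action $a$ pays. It pays $\theta/p$ in expectation, and it is used with total probability at most $q_a$. Thus

$$\frac{U(q,\pi)}{u^*(\pi)}\le\frac{1+j/(np)}{j+1}.$$

Neither the right side nor $u^*(\pi)$ depends on $q$. As $\theta\to0$, the right side tends to

$$\frac{1+j^2/n}{j+1}\le\frac2{j+1}<\frac2{\sqrt n}.$$

Fixing a small $\theta$ gives the claim. ∎

### 5.2 Learning the Quota from Payoffs

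Say that feedback *reveals payoffs* if $u(a,\omega)$ is a function of $a$ and $h(a,\omega)$.

**Corollary 1 (Prior-Free Competitive Ratio).** *Suppose feedback reveals payoffs. For all large $T$:*

*(a) one account rule gives, for every environment, bias and best response,*

$$W\ge\frac{W^*}{\min\{1+\sqrt n/2,\ \sqrt{2d}\}}-O(T^{-1/5});$$

*(b) the account rule with $\ell=\lceil T^{3/5}\rceil$, $\varepsilon=T^{-1/5}$, and deposits proportional to each action's total payoff in the window's audits gives, for every environment, bias and best response,*

$$W\ge\frac{W^*}{1+\sqrt n/2}-C_0\,n^{3/2}\,T^{-1/5},$$

*where $C_0$ is an absolute constant.*

*Conversely:*

*(c) in the problem of Theorem 2(c), with full feedback and a known prior, there is $\delta'>0$ such that, for every $T$ and every mechanism, some i.i.d. environment and bias give $W\le\frac2{\sqrt n}W^*-\delta'$ at every best response.*

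*Proof.* For (a), the profile determines the expected payoffs $m_a$, and hence both quotas of Theorem 2. So $g\le0$ for the target $f=u^*/\min\{1+\sqrt n/2,\sqrt{2d}\}$, and Theorem 1(b) applies.

For (c), Theorem 2(c) gives $g(H\rho)\ge\delta$ for the target $f=2u^*/\sqrt n$, and Theorem 1(a) applies.

Part (b) is proved in the Appendix. ∎

In the limit, the worst-case loss factor therefore lies between $\sqrt n/2$ and $\sqrt n/2+1$ for problems with $n$ actions. It lies between $\sqrt d/2$ and $\sqrt{2d}$ for problems of rank $d\ge2$. To run the rule in part (b), a receiver who sees his payoffs needs to know only $n$ and $T$.

**Remark 2.** Both feedback and windows are needed for this guarantee. Take the payoffs of Theorem 2(c).

Without feedback there is only one profile, so in Proposition 1 a single quota $q^0$ serves every prior. Concentrating the prior on the action least used by $q^0$ shows that no mechanism secures a fraction above $1/n$.

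With full feedback, consider an account rule with $\ell=1$ and $\varepsilon=0$. Its deposit after state $0$ gives weight at most $1/n$ to some action $a$. Let the sender be uninformed, and let states be i.i.d. with prior $(1-\theta)\delta_0+\theta\delta_a$. Action $a$ then has expected frequency at most $1/n+\theta$, so $W\le(1/n+\theta)W^*$.

## 6 Conclusion

In a long relationship, the robust case for quotas needs neither a common prior nor verifiable experiments. The receiver can let the sender act on credit and set her quota afterwards, from data she cannot influence. In the limit no mechanism has a better worst case, even one that uses hard evidence. The remaining loss comes from not knowing what the sender knows, and from whatever features of the prior the feedback hides.

Exact neutrality relies on a constant bias, equal weight on all periods, and states that do not react to actions. We have not determined the best rates of convergence in Theorem 1, or the best constant in Theorem 2(b).

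## References

Babaioff, M., Sharma, Y., and Slivkins, A. (2014). Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 43.

Bergemann, D., Gan, T., and Li, Y. (2023). Managing persuasion robustly: The optimality of quota rules. arXiv:2310.10024.

Bergemann, D., Koh, A., and Morris, S. (2026). Mechanism design for alignment and control. arXiv:2609.01595.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6.

Camara, M., Hartline, J., and Johnsen, A. (2020). Mechanisms for a no-regret agent: Beyond the common prior. arXiv:2009.05518.

Chassang, S. (2013). Calibrated incentive contracts. *Econometrica*, 81.

Chassang, S. and Kapon, S. (2022). Prior-free dynamic allocation under limited liability. *Theoretical Economics*, 17.

Collina, N., Roth, A., and Shao, H. (2023). Efficient prior-free mechanisms for no-regret agents. arXiv:2311.07754.

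Frankel, A. (2014). Aligned delegation. *American Economic Review*, 104.

Frankel, A. (2016). Discounted quotas. *Journal of Economic Theory*, 166.

He, W., Li, F., Li, J., McGovern, T., Napp, J. B., Ye, H., and Zheng, W. (2026). Delegation without priors. arXiv:2609.35156.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49.

Jackson, M. O. and Sonnenschein, H. F. (2007). Overcoming incentive constraints by linking decisions. *Econometrica*, 75.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12.

Lugosi, G., Mannor, S., and Stoltz, G. (2008). Strategies for prediction under imperfect monitoring. *Mathematics of Operations Research*, 33.

McGovern, T., Napp, J. B., and Zheng, W. (2026). Prior-free delegation. arXiv:2609.31529.

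Neely, M. J. (2010). Universal scheduling for networks with arbitrary traffic, channels, and mobility. *IEEE Conference on Decision and Control*.

Renault, J., Solan, E., and Vieille, N. (2013). Dynamic sender–receiver games. *Journal of Economic Theory*, 148.

Rustichini, A. (1999). Minimizing regret: The general case. *Games and Economic Behavior*, 29.

## Appendix: Proofs of Auxiliary Results

*Proof of Lemma 1.* The problem defining $U(q,X)$ is a feasible and bounded finite linear program. Attach multipliers $\phi$ to the constraint $\mathbb E\alpha=q$ and maximize over $\alpha$ pointwise. Linear programming duality gives (2), with the minimum attained. Adding a constant to every coordinate of $\phi$ leaves the objective unchanged, so we may take $\min_a\phi_a=0$.

For each $\phi$, replacing $X$ by $X'$ changes the objective by at most $\mathbb E\max_a|X_a-X'_a|$. This gives the first continuity bound. The second follows by coupling $\pi$ and $\pi'$ optimally, since $|u(a,\mu)-u(a,\mu')|\le\|\mu-\mu'\|_1$. ∎

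*Proof of Lemma 3.* We use the bound of Hoffman (1952). For a feasible system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times that point's violation of the system. The constant depends only on the matrix and the norms used.

Let $\rho=\rho(\pi)$. Apply the bound to the system $\rho'\in\Delta\Omega$, $H\rho'=\sigma$. We obtain a constant $\kappa$, independent of $\rho$ and $\sigma$, and a solution $\rho'$ with

$$\|\rho-\rho'\|_1\le\kappa\,\|H\rho-\sigma\| .$$

We next move $\pi$ to an experiment $\pi'$ with prior $\rho'$. If $\rho'=\rho$, let $\pi'=\pi$. Otherwise put

$$
\tau=\tfrac12\|\rho-\rho'\|_1,\qquad\nu=(\rho'-\rho)^+/\tau,\qquad\beta(\omega)=\frac{(\rho(\omega)-\rho'(\omega))^+}{\rho(\omega)},
$$

with $\beta(\omega)=0$ when $\rho(\omega)=0$. Then $\nu\in\Delta\Omega$, $\beta\in[0,1]^\Omega$ and $\beta\cdot\rho=\tau$. Send each belief $\mu$ to the belief

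$$\mu'(\omega)=(1-\beta(\omega))\,\mu(\omega)+(\beta\cdot\mu)\,\nu(\omega).$$

This map is linear and sends $\rho$ to $\min\{\rho,\rho'\}+(\rho'-\rho)^+=\rho'$. The image $\pi'$ of $\pi$ therefore has prior $\rho'$ and profile $\sigma$. Since $\|\mu-\mu'\|_1\le2\,\beta\cdot\mu$, we have $\operatorname{dist}(\pi,\pi')\le2\tau=\|\rho-\rho'\|_1$.

By (1), $f(\pi')-U(Q(\sigma),\pi')\le g(\sigma)$. Lemma 1 now gives the stated inequality with $L=(1+L_f)\kappa$.

Taking the supremum over experiments with profile $\sigma'$ gives $g(\sigma')\le g(\sigma)+L\|\sigma'-\sigma\|$. Exchanging $\sigma$ and $\sigma'$ shows that $g$ is $L$-Lipschitz. ∎

*Proof of Lemma 4.* The vectors $u_a=(u(a,\omega))_{\omega\in\Omega}$ span a space $E$ of dimension $d$. Regard $M(\lambda)=\sum_a\lambda_au_au_a^{\top}$ as an operator on $E$, and choose $\lambda\in\Delta A$ to maximize its determinant. The determinant is positive at the uniform distribution, so $M=M(\lambda)$ is invertible.

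The derivative of $\log\det M$ in the direction from $\lambda$ toward $\delta_a$ equals $u_a^{\top}M^{-1}u_a-d$. By optimality it is nonpositive. Let $\tilde\mu$ be the orthogonal projection of $\mu$ onto $E$. The Cauchy–Schwarz inequality gives

$$
u(a,\mu)^2=(u_a\cdot\tilde\mu)^2\le(u_a^{\top}M^{-1}u_a)(\tilde\mu^{\top}M\tilde\mu)\le d\sum_{a'}\lambda_{a'}\,u(a',\mu)^2 .\qquad\blacksquare
$$

*Proof of Corollary 1(b).* Let $c=1/(1+\sqrt n/2)$ and fix a window $k$. Put $m_a=u(a,\rho(\pi_k))$ and

$$
\hat m_a=\frac1\ell\sum_{t\in I_k}\frac n\varepsilon\,\mathbf 1\{t\text{ is an audit},\ a_t=a\}\,u(a,\omega_t).
$$

The deposit $q_k$ is proportional to $\hat m$, and is uniform if $\hat m=0$. Given the sender's information when she moves in period $t$, the $t$-th summand has mean $u(a,\mu_t)$ and second moment at most $n/\varepsilon$. By orthogonality of martingale differences,

$$\mathbb E\|\hat m-m\|_1\le n^{3/2}/\sqrt{\varepsilon\ell}.$$

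Now fix a path, and let $X_a=u(a,\mu)$ with $\mu\sim\pi_k$. Define $X'_a=X_a\hat m_a/m_a$ if $m_a>0$, and $X'_a=\hat m_a$ otherwise. Then $X'\ge0$ has mean $\hat m$, and the mean of $\|X-X'\|_1$ under $\pi_k$ equals $\|\hat m-m\|_1$.

The proof of Theorem 2(a) applies to $X'$ and $q_k$. Passing back from $X'$ to $X$ changes the quota payoff and the unconstrained payoff by at most $\|\hat m-m\|_1$ each. Hence

$$U(q_k,\pi_k)\ge c\,u^*(\pi_k)-2\|\hat m-m\|_1 .$$

Also $W^*\le\mathbb E\frac1K\sum_ku^*(\pi_k)+N/T$. Proposition 2 and (3) now give

$$W\ge c\,W^*-\varepsilon-(4n+3)\sqrt{\ell/T}-2n^{3/2}/\sqrt{\varepsilon\ell}.$$

Substituting the values of $\ell$ and $\varepsilon$ completes the proof. ∎
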